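# Uniqueness and Continuation for Quasi-variational Inequalities with Gaussian Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how strongly the feasible set of a quasi-variational inequality may depend on the unknown before unique solvability is lost. The feasible sets are $\Gamma(tGx)$, where $G$ is a Gaussian matrix with $m$ rows. We assume that the solution map of the underlying variational inequality is Lipschitz with constant $L$, is nonzero at the origin, and has bounded intercepts. For the identity operator and any such $\Gamma$ with closed convex graph, we identify a Gaussian width $\omega$ such that, for $t$ below $1/\omega$ by a margin, there is exactly one solution with high probability. Under a nondegeneracy condition this threshold is exact: slightly above it, the number of solutions is even with high probability. For general strongly monotone operators we obtain uniqueness with $L\sqrt m$ in place of $\omega$. For linear operators and linearly independent linear constraints, uniqueness holds along the whole parameter interval at once, and the nonsingularity hypothesis of Dreves's continuation theorem holds at every KKT point. All failure probabilities are exponentially small in $m$, up to condition numbers.

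**Keywords** Quasi-variational inequalities · Uniqueness · Continuation approach · Kac–Rice formula · Gaussian width

**Mathematics Subject Classification (2020)** 49J40 · 90C33 · 60D05

## 1 Introduction

Given a map $F:\mathbb R^n\to\mathbb R^n$ and a mapping $K:\mathbb R^n\rightrightarrows\mathbb R^n$ with closed convex values, the quasi-variational inequality (QVI) asks for a point $x\in K(x)$ with

$$\langle F(x),y-x\rangle\ge0\quad\forall y\in K(x).\tag{1}$$

For constant $K$ this is a variational inequality (VI), which has exactly one solution if $F$ is continuous and strongly monotone [9]. A QVI with the same operator may have none or many. The classical uniqueness results of Noor and Oettli [13] and Nesterov and Scrimali [12] therefore require

$$\|P_{K(x)}[z]-P_{K(x')}[z]\|\le\alpha\|x-x'\|\quad\forall x,x',z\tag{2}$$

with a sufficiently small $\alpha<1$. Wachsmuth [20] refines this approach for moving sets.

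Dreves [7] replaced contraction by continuation. He joins the problem to a uniquely solvable one by a family QVI($t$). Under smoothness, boundedness and linear independence assumptions, uniqueness holds for all $t$ if the generalized Jacobians of the KKT system are nonsingular at every KKT point of the family. This hypothesis only concerns the solutions, but the solutions are unknown. Its easily checked versions [7, Theorem 4 and Corollary 1] are again norm or definiteness conditions. This leaves open how far uniqueness really continues.

We study this question when the coupling is random and all other data are deterministic. Let $\Gamma:\mathbb R^m\rightrightarrows\mathbb R^n$ have nonempty closed convex values, and let $G\in\mathbb R^{m\times n}$ have independent standard Gaussian entries. We denote by QVI($t$) problem (1) with

$$K(x,t):=\Gamma(tGx),\qquad t\ge0.$$

This is a family of the type proposed in [7, Section 2]. Our answer is simplest for linear constraints with variable right-hand side. Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^m$, independent of $G$, and $b_-:=\max\{-b,0\}$ componentwise.

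**Theorem 1** *Let $F(x)=x$ and $K(x,t)=\{y\mid Ey\le b+tGx\}$, where $b_-\ne0$, $E$ has full row rank, and $EE^\top$ has condition number at most $\nu$. Put*

$$\omega:=\mathbb E\max\{\langle\lambda,Z\rangle\mid\lambda\ge0,\ \|E^\top\lambda\|\le1\}.$$

*For every $\varepsilon\in(0,1)$ there are $C,c>0$, depending only on $\varepsilon$ and $\nu$, such that the following holds.*

(a) *With probability at least $1-C\frac{\|b\|}{\|b_-\|}e^{-cm}$, QVI($t$) has exactly one solution for every $t\in[0,(1-\varepsilon)/\omega]$, and the nonsingularity hypothesis of [7, Theorem 2] holds on this whole interval.*

(b) *There is a deterministic $t\le(1+\varepsilon)/\omega$ for which, with probability at least $1-Ce^{-cm}$, the number of solutions of QVI($t$) is even (possibly zero).*

By Gaussian concentration, $\omega$ can be estimated from a single convex program. No KKT point and no enumeration of active sets is needed.

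*Example 1* In Theorem 1, let $s$ be the smallest singular value of $E$. Then $\|\lambda\|\le1/s$ in the definition of $\omega$, so $1/\omega\ge s\sqrt{2/m}$. In comparison, [7, Theorem 4] requires $t\|G\|<s^2/\|E\|$, where $\|G\|\approx\sqrt m+\sqrt n$. Condition (2) requires $t\|E^+G\|<1$, which fails once $t$ exceeds about $s/\sqrt n$.

If $E$ is the identity, the threshold is $t\sqrt m\approx\sqrt2$. The largest real eigenvalue of $G$ is about $\sqrt m$ [16], so the matrix $(E-tG)E^\top$ of the KKT system is no longer a P-matrix once $t\sqrt m$ exceeds about $1$. Hence it is essential that the hypothesis of [7] is imposed only at KKT points.

Theorem 1 follows from three more general results. They concern problems for which the solution $S(h)$ of the VI on $\Gamma(h)$ is Lipschitz with constant $L$, is nonzero at $h=0$, and has bounded intercepts (Assumption 1).

- Theorem 2 gives uniqueness with high probability at each fixed $t$ with $1/t\ge\omega+\varepsilon L\sqrt m$. Here $\omega$ is a Gaussian width if $F(x)=x$ and $\Gamma$ has a closed convex graph. For other strongly monotone problems, $\omega=L\sqrt m$.
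- Theorem 3 shows that in the first case, under a nondegeneracy condition, uniqueness fails slightly above $1/\omega$.
- Theorem 4 treats all $t$ in an interval at once, for linear operators and linearly independent linear constraints. It also bounds the expected number of pivots on the path.

We count solutions with the Kac–Rice formula [2], as was done for random dynamical systems in [10, 17]. The idea of showing that an expected count approaches its topological minimum is used for spin glasses in [3]. The special case $E=\mathrm{Id}$, $b=-(1,\dots,1)^\top$ describes equilibria of random Lotka–Volterra systems. There the value $\sqrt2$ was predicted in the physics literature [5, 14, 17], and positive definiteness gives uniqueness for $t\sqrt m<1/\sqrt2$ [6]. Gaussian widths are also known to locate phase transitions of random convex programs [1].

The computations for Lotka–Volterra systems use the product structure of the orthant, which general constraints lack. Our main step is a substitute for it. We bound the Jacobian of $S$ by the Hessian of a convex value function, and the resulting determinants by the Wills functional of convex geometry [11, 19]. This one estimate serves on both sides of the threshold.

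We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $S'$ for a Jacobian, and $\gamma_\sigma$ for the density of $\sigma Z$. Hessians of convex functions are taken in Alexandrov's sense. For these and the area formula see [8], and for degree theory see [9]. Gaussian concentration means that a 1-Lipschitz function of a standard Gaussian vector has variance at most 1 and exceeds its mean by $r$ with probability at most $e^{-r^2/2}$. An $m\times k$ standard Gaussian matrix has expected norm at most $\sqrt m+\sqrt k$.

Section 2 contains the counting estimates. Sections 3 and 4 treat the two sides of the threshold, Section 5 follows the solution path, and Section 6 concludes.

## 2 Counting the Solutions of a QVI

Let $F$ be continuous and strongly monotone, and let $S(h)$ be the solution of the VI with operator $F$ on $\Gamma(h)$. Then $x$ solves QVI($t$) if and only if $x=S(tGx)$. Via $h=tGx$, the solutions correspond bijectively to the zeros of

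$$\Theta_t(h):=h-tGS(h).$$

We denote their number by $N(t)$.

**Assumption 1**

(a) *$S$ is Lipschitz continuous with constant $L>0$.*

(b) *$S(0)\ne0$.*

(c) *There is a $\kappa\ge1$ with $\|S(h)-S'(h)h\|\le\kappa\|S(0)\|$ for almost all $h$.*

Parts (a) and (c) follow from (b) if $F$ is affine and $\Gamma$ has a polyhedral graph, since $S$ is then piecewise affine. They also follow if $F$ is linear and $\Gamma(h)=\{y\mid b+h-Ey\in\mathcal K\}$, with $E$ surjective and $\mathcal K$ any closed convex cone. In that case $S$ is a Lipschitz, positively homogeneous function of $b+h$, and we can take $\kappa=L\|b\|/\|S(0)\|$.

The exact threshold needs a second assumption.

**Assumption 2** *$F(x)=x$, and the graph of $\Gamma$ is closed and convex.*

By a change of variables, this covers $F(x)=Q(x-x_0)$ with $Q$ symmetric positive definite, if the coupling is $tGQ^{1/2}(x-x_0)$. Correlations between the rows of $G$ can be absorbed in $\Gamma$.

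Put $f:=\|S\|$ and $\rho:=f(0)$. Under Assumptions 1(a) and 2, $S(h)$ is the point of least norm in $\Gamma(h)$, and $f$ is convex. Let $\Gamma_\infty$ be the mapping whose graph is the recession cone of the graph of $\Gamma$. As $r\to\infty$, every cluster point of $S(rv)/r$ lies in $\Gamma_\infty(v)$. It has least norm there, because $S(0)+ry\in\Gamma(rv)$ for all $y\in\Gamma_\infty(v)$. Hence $S(rv)/r$ converges, locally uniformly in $v$, to the point $S_\infty(v)$ of least norm in $\Gamma_\infty(v)$.

We distinguish two cases.

- In the *convex case*, Assumption 2 holds, and we set $p:=\|S_\infty\|$ and $\omega:=\mathbb E\,p(Z)$.
- In the *general case*, we set $p:=L\|\cdot\|$ and $\omega:=L\sqrt m$.

In both cases $p$ is nonnegative, sublinear and $L$-Lipschitz, and

$$f(h+v)\le f(h)+p(v),\qquad\mathbb E\,p(Z)\le\omega\le L\sqrt m.\tag{3}$$

Replacing $\Gamma$ by $\Gamma(\cdot/L)$ and $t$ by $Lt$, **we assume $L=1$ in all lemmas and proofs.**

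We need the Kac–Rice formula for Lipschitz data, and we include its short proof.

**Lemma 1** *Let $U\subseteq\mathbb R^m$ be open, and let $X:U\to\mathbb R^n\setminus\{0\}$ and $Y:U\to\mathbb R^m$ be locally Lipschitz. For $q\in U$ and $u=X(q)/\|X(q)\|$, put*

$$G_q:=\frac{Y(q)u^\top}{\|X(q)\|}+G(\mathrm{Id}-uu^\top).$$

*Then for every Borel function $\psi\ge0$,*

$$\mathbb E\sum_{q:\,GX(q)=Y(q)}\psi(q,G)=\int_U\gamma_{\|X(q)\|}(Y(q))\,\mathbb E\big[\psi(q,G_q)\,|\det(Y'(q)-G_qX'(q))|\big]\,dq.$$

*In particular, almost surely $Y'-GX'$ exists and is nonsingular at every solution $q$.*

*Proof* After partitioning $U$, we may assume that one fixed coordinate of $X$, say the first, does not vanish. Write $X=(X_1,\tilde X)$ and $G=(g,\tilde G)$. For fixed $\tilde G$ the equation reads $g=\phi(q):=(Y-\tilde G\tilde X)/X_1$. Moreover $\phi'=(Y'-GX')/X_1$, with $G=(\phi(q),\tilde G)$. By the area formula, the expectation over $g$ equals

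$$\int\psi\,|\det(Y'-GX')|\,|X_1|^{-m}\gamma_1(\phi(q))\,dq.$$

The factor $|X_1|^{-m}\gamma_1(\phi(q))$ is the conditional density of $GX(q)$ at $Y(q)$, given $\tilde G$. Now integrate over $\tilde G$ and apply Bayes' rule. The conditional law of $G$ given $GX(q)=Y(q)$ is the law of $G_q$, which proves the formula. For the last assertion, let $\psi$ be the indicator of the exceptional set. □

**Lemma 2** *Let $A\in\mathbb R^{m\times m}$ and $D\in\mathbb R^{n\times m}$.*

(a) *We have $\mathbb E\det(A-GD)=\det A$ and*

$$\mathbb E\det(A-GD)^2=\int_0^\infty e^{-s}\det(A^\top A+sD^\top D)\,ds.$$

(b) *If $\|D\|_F\le\chi<1$, then $\mathbb E\det(\mathrm{Id}-GD)^2\le(1-\chi^2)^{-1}$ and*

$$\mathbb P\big(\det(\mathrm{Id}-GD)\le0\big)\le(1-\chi^2)^{-1/2}\exp\Big(-\frac{(1-\chi)^2}{2\|D\|^2}\Big).$$

*Proof* (a) By continuity we may assume that $A$ is invertible, and after factoring it out, that $A=\mathrm{Id}$. By orthogonal invariance we may assume that the columns of $D$ are orthogonal, with lengths $d_i$. Then

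$$\det(\mathrm{Id}-GD)=\sum_{I\subseteq\{1,\dots,m\}}(-1)^{|I|}\det\Xi_{II}\prod_{i\in I}d_i$$

in law, where $\Xi$ is a standard Gaussian $m\times m$ matrix. Its principal minors are orthogonal in $L^2$ and have second moments $|I|!=\int_0^\infty s^{|I|}e^{-s}ds$. This gives both formulas.

(b) The first bound follows from (a) and $\det(\mathrm{Id}+sD^\top D)\le e^{s\chi^2}$. The determinant vanishes with probability zero. If it is negative, then $GD$ has a real eigenvalue $\lambda>1$. Scale an eigenvector $q$ so that $\|Dq\|=\lambda$. Then $q$ lies in $U:=\{\|Dq\|>1\}$ and solves $GX(q)=q$ for $X(q):=Dq/\|Dq\|$.

On $U$ we have $\|X'\|_F\le\chi$ and $G_qX'=GX'$. By Lemma 1 and the first bound, the expected number of such $q$ is at most $(1-\chi^2)^{-1/2}\,\mathbb P(\|DZ\|>1)$. Gaussian concentration completes the proof. □

The next lemma brings in the geometry of the constraints.

**Lemma 3** *Under Assumptions 1(a) and 2, we have $S'^\top S'\preceq\nabla^2(f^2/2)$ almost everywhere. For all $\sigma>0$ and $\beta\ge0$,*

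$$\mathbb E\det\big(\mathrm{Id}+\beta\sigma\nabla^2f(\sigma Z)\big)\le\sum_{k=0}^m\frac{(\beta\omega)^k}{k!}\,e^{-k(k-1)/(4m)}\le e^{\beta\omega}.\tag{4}$$

*Proof* The midpoint of $S(h+v)$ and $S(h-v)$ lies in $\Gamma(h)$. By the parallelogram law,

$$\tfrac14\|S(h+v)-S(h-v)\|^2\le\tfrac12f(h+v)^2+\tfrac12f(h-v)^2-f(h)^2.$$

Letting $v\to0$ gives the first assertion.

The function $p$ is the support function of a compact convex set $V$. By (3), all gradients of the convex function $\phi(z):=f(\sigma z)/\sigma$ lie in $V$. Mollification preserves this property, and the mollified Hessians converge almost everywhere to $\nabla^2\phi$. By Fatou's lemma we may therefore assume that $\phi$ is smooth.

The substitution $y=z+\beta\nabla\phi(z)$ is injective and satisfies $\|z\|\ge\operatorname{dist}(y,\beta V)$. Hence

$$\mathbb E\det(\mathrm{Id}+\beta\nabla^2\phi(Z))\le(2\pi)^{-m/2}\int e^{-\operatorname{dist}(y,\beta V)^2/2}\,dy=\sum_{k=0}^m\Big(\frac{\beta}{\sqrt{2\pi}}\Big)^kV_k(V).$$

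Here the $V_k$ are the intrinsic volumes, and the equality is Hadwiger's formula for the Wills functional, see [19].

Among convex bodies of given mean width, the ball maximizes every $V_k$ [18, Chapter 7]. Let $\mu_j$ be the expected norm of a standard Gaussian vector in $\mathbb R^j$. The ball in question has radius $\omega/\mu_m$, and the unit ball has $V_k=(2\pi)^{k/2}\mu_m\cdots\mu_{m-k+1}/k!$. By Jensen's inequality $\mu_j/\sqrt j$ increases with $j$, so $\mu_{m-i}/\mu_m\le\sqrt{1-i/m}\le e^{-i/(2m)}$. Multiplying over $i<k$ gives (4). □

Now fix $t\in(0,1]$. At points $h$ where $f(h)>0$ and $S$ is differentiable, define

$$u:=S/f,\qquad\tau:=tf,\qquad\zeta:=h/\tau,\qquad D:=(\mathrm{Id}-uu^\top)S',\qquad A:=\mathrm{Id}-t\zeta\nabla f^\top.$$

All integrals over $h$ are taken over these points. For $X=tS$ and $Y=h$, the matrices in Lemma 1 are

$$G_h=\zeta u^\top+G(\mathrm{Id}-uu^\top),\qquad J:=\mathrm{Id}-tG_hS'=A-tGD.$$

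If $S(0)\ne0$, then $f>0$ at every zero of $\Theta_t$, and thus

$$\mathbb E\sum_{\Theta_t(h)=0}\psi(h,G)=\int\gamma_\tau(h)\,\mathbb E\big[\psi(h,G_h)\,|\det J|\big]\,dh.\tag{5}$$

Since $S'^\top S'=D^\top D+\nabla f\nabla f^\top$, Lemma 3 gives in the convex case

$$D^\top D\preceq f\,\nabla^2f\quad\text{almost everywhere}.\tag{6}$$

To estimate (5), we introduce for Borel functions $0\le\theta\le1$ the quantities

$$W(h)^2:=\int_0^\infty e^{-s}(1+s)^2\det(\mathrm{Id}+st^2S'^\top S')\,ds,$$

$$\mathcal I(\theta):=\int\gamma_\tau(h)\,\frac{\rho}{f}\,(1+\|\zeta\|)^4\,(1+\|\zeta\|^{-1})\,W\,\theta\,dh,$$

and the shells $\mathcal S_\sigma:=\{h\mid\tau(h)\le\sigma\le e^{1/m}\tau(h)\}$.

**Lemma 4** *Let Assumption 1 hold, $m\ge5$ and $0<t\le1$. In the general case, let also $t\omega\le1$.*

(a) *Let $\mathcal B$ be a Borel set of pairs $(h,G)$, and put $\theta(h):=\mathbb P((h,G_h)\in\mathcal B)^{1/2}$. The expected number of zeros $h$ of $\Theta_t$ with $(h,G)\in\mathcal B$ is at most $\kappa\,\mathcal I(\theta)$.*

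(b) *With $\ell:=\max\{0,\log(t\omega)\}$ and an absolute constant $C$, every $\theta$ satisfies*

$$\mathcal I(\theta)\le Cm^6e^{m\ell^2/2}\sup_{\sigma>0}\Big(\mathbb E\big[\theta(\sigma Z)^4\,1_{\mathcal S_\sigma}(\sigma Z)\big]\Big)^{1/4}.$$

*Proof* (a) Put $\Sigma_s:=A^\top A+st^2D^\top D$. Then $\|\Sigma_s\|\le(1+s)(1+\|\zeta\|)^2$. On $\nabla f^\perp$, the quadratic form $\Sigma_s$ agrees with $\mathrm{Id}+st^2S'^\top S'$, and compressing the latter matrix to a subspace does not increase its determinant.

Let $\mathcal U$ be any subspace and $v\in\mathcal U$ a unit vector. We apply Fischer's determinant inequality twice, splitting off first $v$ and then at most one further direction to reach a subspace of $\nabla f^\perp$. For the compression to $\mathcal U$ this gives

$$\det(\Sigma_s|_{\mathcal U})\le\langle v,\Sigma_sv\rangle\,(1+s)(1+\|\zeta\|)^2\det(\mathrm{Id}+st^2S'^\top S').\tag{7}$$

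Next, $Ah=h\,\langle u,S-S'h\rangle/f$ and $Dh=-(\mathrm{Id}-uu^\top)(S-S'h)$. For $\hat h:=h/\|h\|$, Assumption 1(c) therefore yields

$$\langle\hat h,\Sigma_s\hat h\rangle^{1/2}\le(1+s)^{1/2}\,\frac{\kappa\rho}{f}\,(1+\|\zeta\|^{-1}).\tag{8}$$

By Lemma 2(a), (7) and (8),

$$(\mathbb E\det J^2)^{1/2}\le\frac{\kappa\rho}{f}(1+\|\zeta\|)(1+\|\zeta\|^{-1})\,W.$$

The claim follows from (5) and the Cauchy–Schwarz inequality.

(b) We first show that for every $\sigma>0$,

$$\mathbb E\big[W(\sigma Z)^2\,1_{\mathcal S_\sigma}(\sigma Z)\big]\le Cm^4e^{m\ell^2}.\tag{9}$$

In the convex case, (6) gives $t^2D^\top D\preceq t\sigma\nabla^2f$ on $\mathcal S_\sigma$. Also $\det(\mathrm{Id}+st^2S'^\top S')\le(1+s)\det(\mathrm{Id}+st^2D^\top D)$. By (4) with $\beta=st$, the left-hand side of (9) is at most

$$C\sum_{k=0}^m(k+1)^3e^{k\ell-k(k-1)/(4m)},$$

and $k\ell-k^2/(4m)\le m\ell^2$. In the general case, the determinant in $W^2$ is at most $(1+s/m)^m\le\sum_{k\le m}s^k/k!$, which also gives (9).

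Each $h$ lies in $\mathcal S_\sigma$ for a set of $\sigma$ of $d\sigma/\sigma$-measure $1/m$, and for these $\sigma$ we have $\gamma_\tau(h)\le e\,\gamma_\sigma(h)$. From $\rho\le f+\|h\|$ we get $\rho/f\le1+\|\zeta\|$. Hence on $\mathcal S_\sigma$,

$$\frac\rho f\le e\,(1+\|\zeta\|)^2\min\Big\{\frac{t\rho}{\sigma},\frac{\sigma}{t\rho}\Big\}.$$

The minimum has integral 2 with respect to $d\sigma/\sigma$. Therefore

$$\mathcal I(\theta)\le Cm\,\sup_\sigma\mathbb E\big[(1+\|\zeta\|)^6(1+\|\zeta\|^{-1})\,W\,\theta\,1_{\mathcal S_\sigma}\big],$$

where the integrand is evaluated at $h=\sigma Z$. On the shell, $\|Z\|\le\|\zeta\|\le e\|Z\|$, so the weight in front of $W$ has $L^4$-norm at most $Cm^3$. Hölder's inequality with exponents $4,2,4$ and (9) finish the proof. □

## 3 Uniqueness Below the Threshold

Fix $\varepsilon\in(0,1)$ and consider $t>0$ with

$$1/t\ge\omega+\varepsilon L\sqrt m.\tag{10}$$

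In this section $C,c>0$ depend only on $\varepsilon$ and may change from line to line. In the lemmas, $m$ exceeds a constant depending on $\varepsilon$. With $L=1$ and $\eta:=\varepsilon/8$, conditions (3) and (10) imply

$$t\omega\le1-4\eta,\qquad t\le1/(\varepsilon\sqrt m).$$

For $j=1,2$, let $\mathcal G_j$ be the set of points $h$ with

$$t\,p(\zeta)\le1-j\eta,\qquad\|\zeta\|\le(4-j)\sqrt m,\qquad t^2\|S'\|_F^2\le1-\eta.$$

Thus $\mathcal G_2\subseteq\mathcal G_1$. The gap between these sets is used in Section 5.

**Lemma 5** *Let Assumption 1 and (10) hold.*

(a) *We have $\mathcal I(1_{\mathcal G_2^c})\le Ce^{-cm}$.*

(b) *For $h\in\mathcal G_1$ we have $\det A>0$, $\mathbb P(\det J\le0)\le Ce^{-cm}$ and $\mathbb E|\det J|\le(1+Ce^{-cm})\det A$.*

*Proof* (a) By Lemma 4(b), it suffices to show $\mathbb P(\sigma Z\in\mathcal S_\sigma\setminus\mathcal G_2)\le Ce^{-cm}$ uniformly in $\sigma$. On the shell, $\zeta$ is $Z$ times a factor in $[1,e^{1/m}]$. If one of the first two conditions fails, then $p(Z)>\omega+\eta/t$ or $\|Z\|>\frac32\sqrt m$. Both events have probability at most $e^{-cm}$.

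The third condition always holds in the general case. If it fails in the convex case, then $t^2\|D\|_F^2>1-2\eta$. Since $\|D\|\le1$ and $\log(1+\eta x)\ge\eta(1-\eta)x$ on $[0,1]$, inequality (6) gives on the shell

$$e^{\eta(1-3\eta)/t^2}\le\det(\mathrm{Id}+\eta D^\top D)\le\det\big(\mathrm{Id}+(\eta/t)\,\sigma\nabla^2f(\sigma Z)\big).$$

By (4), the right-hand side has mean at most $e^{\eta(1-4\eta)/t^2}$. Markov's inequality bounds the probability by $e^{-\eta^2/t^2}\le e^{-cm}$.

(b) By (3), $\det A=1-t\langle\nabla f,\zeta\rangle\ge1-tp(\zeta)\ge\eta$. So $A^{-1}-\mathrm{Id}=t\zeta\nabla f^\top/\det A$ has rank at most one and norm at most $C$. The matrix $\tilde D:=tDA^{-1}$ therefore satisfies

$$\|\tilde D\|\le Ct,\qquad\|\tilde D\|_F\le\sqrt{1-\eta}+Ct\le1-\eta/4.$$

Since $J=(\mathrm{Id}-G\tilde D)A$, Lemma 2 shows that $\xi:=\det J/\det A$ has $\mathbb E\xi=1$, $\mathbb E\xi^2\le C$ and $\mathbb P(\xi\le0)\le Ce^{-cm}$. Finally, $\mathbb E|\xi|\le1+2(\mathbb E\xi^2)^{1/2}\,\mathbb P(\xi\le0)^{1/2}$. □

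The next lemma prevents solutions from escaping to infinity.

**Lemma 6** *Let Assumption 1(a) and (10) hold, and let $\sigma>0$ satisfy $t\rho\le\eta\sigma$. With probability at least $1-Ce^{-cm}$, there is no $h$ with $tf(h)\ge\sigma$ and $h=\sigma Gu(h)$.*

*Proof* Apply Lemma 1 with $X=\sigma u$. Then $X'=\sigma D/f$ and $G_hX'=GX'$. With $\mathcal E:=\{tf(\sigma Z)\ge\sigma\}$, the expected number of such $h$ is

$$\mathbb E\big[1_{\mathcal E}\,|\det(\mathrm{Id}-GX'(\sigma Z))|\big].$$

On $\mathcal E$ we have $X'^\top X'\preceq t\sigma\nabla^2f$ in the convex case, and $\|X'\|_F^2\le t^2m\le t\omega$ in the general case. By Lemma 2(a) and (4), the random variable above has second moment at most $\int_0^\infty e^{-s+st\omega}ds\le1/(4\eta)$. By (3), $\mathcal E$ implies $tp(Z)\ge1-\eta$, so $\mathbb P(\mathcal E)\le e^{-cm}$. Now use the Cauchy–Schwarz inequality. □

**Theorem 2** *For every $\varepsilon\in(0,1)$ there are $C,c>0$ with the following property. Let $F$ be continuous and strongly monotone, and let Assumption 1 hold. Put $\omega=\mathbb E\|S_\infty(Z)\|$ if Assumption 2 holds, and $\omega=L\sqrt m$ otherwise. Then for each $t>0$ satisfying (10),*

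$$\mathbb P\big(\text{QVI}(t)\text{ has exactly one solution}\big)\ge1-C\kappa e^{-cm}.$$

*Proof* We may assume that $m$ is large, since otherwise the bound is trivial for a suitable $C$.

The map $h\mapsto\zeta$ is injective on $\mathcal G_1$. Indeed, if $h_i=\tau_i\zeta$ with $\tau_i=tf(h_i)$ and $\tau_1<\tau_2$, then (3) gives $\tau_2-\tau_1\le(\tau_2-\tau_1)\,tp(\zeta)$, which is impossible. The Jacobian of this map is $A/\tau$, and $\gamma_\tau(h)=\tau^{-m}\gamma_1(\zeta)$. The area formula therefore yields

$$\int_{\mathcal G_1}\gamma_\tau(h)\det A\,dh\le1.$$

By (5) and Lemma 5(b), the expected number of zeros in $\mathcal G_1$ is at most $1+Ce^{-cm}$. Lemmas 4(a) and 5(a) bound the expected number of all other zeros by $C\kappa e^{-cm}$. Hence

$$\mathbb EN(t)\le1+C\kappa e^{-cm}.$$

For existence, put $r:=\rho/\eta$. Compose $x\mapsto S(tGx)$ with the projection onto the ball of radius $r$ about the origin. By Brouwer's theorem this map has a fixed point $x$. If $x$ does not solve QVI($t$), then $h=tGx$ satisfies $f(h)>r$ and $h=trGu(h)$. Lemma 6 with $\sigma=tr$ gives $\mathbb P(N(t)=0)\le Ce^{-cm}$.

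The theorem now follows from $\mathbb P(N(t)\ge2)\le\mathbb EN(t)-1+\mathbb P(N(t)=0)$. □

## 4 Loss of Uniqueness Above the Threshold

In this section Assumptions 1(a) and 2 hold. A converse of Theorem 2 needs a further condition. For $\Gamma(h)=\{b+h\}$, the problem is a linear system and is almost surely uniquely solvable at each fixed $t$. We exclude such examples by requiring

$$\|\mathbb ES_\infty(Z)\|\ge\delta L\sqrt m\tag{11}$$

for some $\delta\in(0,1)$. This implies $\omega\ge\delta L\sqrt m$.

Put $\Omega^2:=\mathbb E\,p(Z)^2$. For $L=1$ we have $\omega\le\Omega\le\omega+1$ and $\Omega^2\le m$. With an independent copy $\tilde Z$ of $Z$, define

$$d(r)^2:=\mathbb E\big\|S_\infty\big(rZ+\sqrt{1-r^2}\,\tilde Z\big)-S_\infty(Z)\big\|^2,\qquad r\in[-1,1].$$

**Lemma 7** *Under (11), we have $d(r)^2/(2\Omega^2)\le(1-r)-\frac12\delta^2(1-r)^2$.*

*Proof* The Hermite expansion of $S_\infty$ gives

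$$\frac{d(r)^2}{2\Omega^2}=\sum_{j\ge0}\pi_j(1-r^j),$$

where $\pi_j\ge0$, $\sum_j\pi_j=1$ and $\pi_0=\|\mathbb ES_\infty(Z)\|^2/\Omega^2\ge\delta^2$. Apply Lemma 3 to $\Gamma_\infty$ and integrate by parts. The singular part of the Laplacian of a convex function is nonnegative, so

$$\Omega^2\sum_jj\pi_j=\mathbb E\|S_\infty'(Z)\|_F^2\le\mathbb E\operatorname{tr}\nabla^2(p^2/2)(Z)\le\mathbb E\langle Z,\nabla(p^2/2)(Z)\rangle=\Omega^2.$$

The last equality is Euler's relation. Thus $\sum_{j\ge1}(j-1)\pi_j\le\pi_0$.

Put $r_+:=\max\{r,0\}$. For $j\ge1$ we have $1-r^j\le(1-r)(1+(j-1)r_+)$. Summing gives the upper bound $(1-r)(1-\pi_0(1-r_+))$, and $1-r_+\ge(1-r)/2$. □

**Lemma 8** *Let $\mathbf Z=(Z_0,\dots,Z_k)$ be a standard Gaussian $m\times(k+1)$ matrix, and let $\alpha,\beta\in(0,1)$. There are an absolute constant $c_1\in(0,1)$ and a constant $C=C(k,\alpha,\beta)$ such that the following holds.*

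(a) *Outside an event of probability $Ce^{-c_1\alpha^2m}$, we have $\|\mathbf Z\|\le2\sqrt m$, and all unit vectors $a=(a_0,\dots,a_k)$ satisfy*

$$|p(\mathbf Za)-\omega|\le\alpha\sqrt m,\qquad\|S_\infty(\mathbf Za)-S_\infty(Z_0)\|\le d(a_0)+\alpha\sqrt m.$$

(b) *Outside an event of probability $C(e^{-c_1\alpha^2m/\beta}+e^{-c_1m})$, all unit vectors $a$ with $a_0\ge1-\beta$ satisfy $p(\mathbf Za)\le p(Z_0)+\alpha\sqrt m$.*

*Proof* The norm bound follows from Gaussian concentration. When it holds, all functions of $a$ in the statement are $2\sqrt m$-Lipschitz. By a union bound over a net whose size does not depend on $m$, it suffices to treat a fixed $a$, with $\alpha/2$ in place of $\alpha$. Part (a) is then Gaussian concentration for 2-Lipschitz functions of $\mathbf Z$.

For (b) we use the rotation argument of Maurey and Pisier [15]. Write $\mathbf Za=Z(\vartheta)$, where $Z(s):=Z_0\cos s+\tilde Z\sin s$ and $\vartheta^2\le3\beta$. By mollification we may assume that $p$ is smooth. Then

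$$p(\mathbf Za)-p(Z_0)=\int_0^\vartheta\langle\nabla p(Z(s)),\dot Z(s)\rangle\,ds,$$

and $Z(s)$, $\dot Z(s)$ are independent standard Gaussian vectors. By Jensen's inequality, the moment generating function of this difference at $\lambda$ is at most $e^{\lambda^2\vartheta^2/2}$. Markov's inequality gives the claim. □

**Theorem 3** *For every $\delta\in(0,1)$ there is an $\varepsilon_0>0$, and for every $\varepsilon\in(0,\varepsilon_0]$ there are $C,c>0$ depending only on $\delta$ and $\varepsilon$, with the following property. Let Assumptions 1(a), 1(b), 2 and condition (11) hold, and let $t=(1+\varepsilon)/\omega$. Then with probability at least $1-Ce^{-cm}$, the number of solutions of QVI($t$) is finite and even.*

*Proof* We may assume that $m$ is large in terms of $\delta$ and $\varepsilon$.

*Step 1: Reduction to a problem without solutions.* Let $g$ be a standard Gaussian vector independent of $G$. We will show that

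$$h=tGS_\infty(h)+tg\tag{12}$$

has a solution with probability at most $Ce^{-cm}$. Let us first see why this suffices.

Consider $\Theta^\infty(h):=h-tGS_\infty(h)$. By Euler's relation, its Jacobian is singular at every nonzero zero where it exists. By Lemma 1, almost surely the origin is its only zero. So $\Theta^\infty$ is proper, and if (12) has no solution, its degree is zero.

Since $\Theta_t(h)-\Theta^\infty(h)=o(\|h\|)$, the zeros of $\Theta_t$ then form a compact set of total degree zero. By Lemma 1 again, almost surely each of them is isolated and has index $\pm1$. Their number is therefore finite and even.

*Step 2: A test for the matrix.* Equation (12) reads $h=t\hat G\hat S(h)$ with $\hat G:=(G,g)$ and $\hat S:=(S_\infty,1)$. The map $\hat S$ belongs to the constraints $\Gamma_\infty(h)\times\{1\}$. It satisfies Assumptions 1 and 2 with $\kappa=1$ and the same $p$ and $\omega$. From now on $u$, $\zeta$, $\hat G_h$, $\mathcal S_\sigma$ and $\mathcal I$ refer to $\hat S$. We regard $\mathbb R^n$ as a subspace of $\mathbb R^{n+1}$. The component of the unit vector $u$ in this subspace is $tS_\infty(\zeta)$, so

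$$t\,p(\zeta)\le1.\tag{13}$$

We choose the constants in the following order. Put $\beta:=c_1\delta^2/256$ and $k:=\lceil32/(\delta\beta)^2\rceil+1$. Choose $\alpha\in(0,\delta/4]$ with $17\sqrt{\alpha/\delta}\le\delta^2\beta^2/16$. Finally put $\varepsilon_0:=\sqrt{c_1}\,\alpha/2$. By appending zero coordinates to $S_\infty$ and columns to $G$, we may assume $n>k$.

Fix a unit vector $v_1$. For a matrix $B$, define

$$v_{j+1}:=S_\infty(Bv_j)/p(Bv_j),$$

with $v_{j+1}:=v_1$ if the denominator vanishes. Let $\mathcal T$ be the set of matrices $B$ with $p(Bv_k)\ge(1-\varepsilon/4)\,\omega$.

We use successive Gaussian conditioning, as in [4]. For $B=\hat G$, the Gram–Schmidt process gives orthonormal vectors $w_1,\dots,w_k$ with $v_j\in\operatorname{span}\{w_1,\dots,w_j\}$, where $w_j$ is determined by $\hat Gw_1,\dots,\hat Gw_{j-1}$. The vectors $\hat Gw_j$ are therefore independent and standard Gaussian, and $\hat Gv_k$ is a combination of them with a unit coefficient vector. Lemma 8(a), with $\varepsilon\delta/4$ in place of $\alpha$, gives

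$$\mathbb P(\hat G\notin\mathcal T)\le Ce^{-cm}.\tag{14}$$

*Step 3: A matrix conditioned to have a solution fails the test.* Let $Z_0$ be standard Gaussian and independent of $\hat G$. Put $h=\sigma Z_0$ and $B=\hat G_h$. We claim that, uniformly in $\sigma$,

$$\mathbb P(h\in\mathcal S_\sigma,\ B\in\mathcal T)\le Ce^{-4\varepsilon^2m}.\tag{15}$$

This time we start the Gram–Schmidt process with $w_0:=u$. The vectors $Z_j:=Bw_j$, $1\le j\le k$, form together with $Z_0$ a standard Gaussian matrix $\mathbf Z$. Let $a^j$ be the coordinate vector of $v_j$. Its first entry is $r_j:=\langle v_j,u\rangle$. Since $Bu=\zeta$,

$$Bv_j=\mathbf Za^j+r_j(\zeta-Z_0).$$

Assume that the conclusions of Lemma 8(a) hold with $\alpha$, and those of Lemma 8(b) with $\varepsilon\delta/8$ in place of $\alpha$. By the choice of the constants, this fails with probability at most $Ce^{-4\varepsilon^2m}$. Assume also $h\in\mathcal S_\sigma$. Then $\|Bv_j-\mathbf Za^j\|\le1\le\alpha\sqrt m$.

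Put $u_0:=S_\infty(Z_0)/p(Z_0)$. The numbers $p(Bv_j)$ and $p(Z_0)$ differ from $\Omega$ by at most $3\alpha\sqrt m$ and $2\alpha\sqrt m$, respectively. As $\Omega\ge\delta\sqrt m$, Lemma 8(a) gives

$$\|v_{j+1}-u_0\|\le d(r_j)/\Omega+7\alpha/\delta.$$

Moreover $\langle u,u_0\rangle=tp(\zeta)\ge tp(Z_0)\ge1-\alpha/\delta$. Hence $\|v_{j+1}-u\|\le d(r_j)/\Omega+5\sqrt{\alpha/\delta}$. For $y_j:=1-r_j=\frac12\|v_j-u\|^2$, Lemma 7 now yields

$$y_{j+1}\le y_j-\tfrac12\delta^2y_j^2+\tfrac1{16}\delta^2\beta^2.$$

If $y_j\ge\beta/2$, the sequence decreases by at least $\delta^2\beta^2/16$. If $y_j<\beta/2$, then $y_{j+1}\le\beta$. Since $y_1\le2$, we obtain $r_k\ge1-\beta$. Lemma 8(b) and (13) then give

$$p(Bv_k)\le p(Z_0)+\frac{\varepsilon\omega}8+1\le\frac{\omega}{1+\varepsilon}+\frac{\varepsilon\omega}8+1<\Big(1-\frac\varepsilon4\Big)\omega.$$

So $B\notin\mathcal T$, which proves (15).

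*Step 4: Conclusion.* Apply Lemma 4 with $\theta(h)=\mathbb P(\hat G_h\in\mathcal T)^{1/2}$, using $\theta^4\le\theta^2$ and $\ell\le\varepsilon$. By (15), the probability that $\hat G\in\mathcal T$ and (12) has a solution is at most $Cm^6e^{\varepsilon^2m/2}e^{-\varepsilon^2m}$. Together with (14), this is the bound required in Step 1. □

*Example 2* The value $L\sqrt m$ in the general case of Theorem 2 cannot be lowered by any fixed factor. Take $F(x)=x$ and

$$\Gamma(h)=\{y\in\mathbb R^m\mid y_i\le h_i-1\text{ for }i\le k,\ \ y_i=h_i\text{ for }i>k\}.$$

Then $L=\kappa=1$, $\omega^2=m-k/2+O(1)$ and $\|\mathbb ES_\infty(Z)\|^2=k/(2\pi)$. If $k/m$ is a small positive constant, Theorem 3 shows that uniqueness fails at values of $t\sqrt m$ close to 1.

## 5 Nonsingularity Along the Solution Path

Theorem 2 concerns one value of $t$ at a time, whereas a continuation method needs all of them. We now take

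$$F(x)=Qx,\qquad\Gamma(h)=\{y\mid Ey\le b+h\},\tag{16}$$

where $Q$ is positive definite but not necessarily symmetric, $E$ has full row rank, and $b_-\ne0$. Assumption 1 holds with $\kappa=L\|b\|/\|S(0)\|$. Put

$$H:=EQ^{-1}E^\top,\qquad\nu:=\|H\|\big/\lambda_{\min}\big(\tfrac12(H+H^\top)\big).$$

The KKT conditions for $S(h)$ read

$$S(h)=-Q^{-1}E^\top\lambda,\qquad b+h=s-H\lambda,\qquad0\le\lambda\perp s\ge0.$$

For $I\subseteq\{1,\dots,m\}$, let $C_I$ be the set of $h$ for which $\lambda$ is supported in $I$ and $s$ in its complement. The sets $C_I$ are simplicial cones with apex $-b$. They cover $\mathbb R^m$ and have disjoint interiors. On $C_I$ we have $S(h)=S_I(b+h)$, where $S_Iw:=Q^{-1}E_I^\top H_{II}^{-1}w_I$. The determinant of $\Theta_t$ on this piece is

$$\Delta_I(t):=\det(\mathrm{Id}-tGS_I)=\frac{\det M(t)_{II}}{\det H_{II}},\qquad M(t):=(E-tG)Q^{-1}E^\top.\tag{17}$$

The principal submatrices of $M(t)$ are the matrices in [7, Theorem 3]. As in [7], let $\Psi(x,\lambda,t)$ consist of $Qx+E^\top\lambda$ and the Fischer–Burmeister terms $\sqrt{\lambda_i^2+s_i^2}-\lambda_i-s_i$, where $s=b+tGx-Ex$.

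**Theorem 4** *For every $\varepsilon\in(0,1)$ there are $C,c>0$ with the following property. Consider (16) with $\omega$ as in Theorem 2, and let $1/T\ge\omega+\varepsilon L\sqrt m$. With probability at least $1-C\kappa\nu e^{-cm}$, the following holds for all $t\in[0,T]$ simultaneously.*

(a) *QVI($t$) has exactly one solution, and it depends continuously on $t$.*

(b) *At the KKT point, all elements of Clarke's generalized Jacobian $\partial_{(x,\lambda)}\Psi$ are nonsingular.*

*Moreover, if $m\ge C$ and $t_0:=1/(4L\sqrt m)$, the expected number of $t\in[t_0,T]$ at which some solution violates strict complementarity is at most $C\kappa\nu m^8$.*

*Proof* We may again assume that $m$ is large. Let $\mathcal Z:=\{(t,h)\mid0\le t\le T,\ \Theta_t(h)=0\}$.

*Step 1: Small parameters and compactness.* All $S_I$ map into one $m$-dimensional subspace. With probability at least $1-e^{-m/2}$, the matrix $G$ has norm at most $3\sqrt m$ on it. Then $\|tGS_I\|\le3/4$, and so $\Delta_I(t)>0$, for all $I$ and all $t\le t_0$.

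Let $S^0(w):=S(w-b)$ be the solution map for $b=0$. It is positively homogeneous and has the same $L$ and $\omega$. If $\mathcal Z$ is unbounded, a limit of normalized solutions gives $w\ne0$ and $t\in(0,T]$ with $w=tGS^0(w)$. Scale $w$ so that $t\|S^0(w)\|=1$. Lemma 6, applied to $S^0$ with parameter $T$ and $\sigma=1$, excludes this outside an event of probability $Ce^{-cm}$.

*Step 2: Solutions on the boundaries of the cells.* Let $\Phi$ be a facet of $C_I$. At its points we define $A$, $D$, $J$, $W$ and $\mathcal G_1$ with $S_I$ in place of $S'$ and $S_I^\top u$ in place of $\nabla f$. The proofs of (7), (8) and Lemma 5(b) apply unchanged, since $\langle\nabla f,\cdot\rangle\le p$ holds there by continuity.

We use Lemma 1 with $q=(t,h)\in(0,\infty)\times\operatorname{aff}\Phi$, $X=tS_I(b+h)$ and $Y=h$, and we count the solutions in $[t_0,T]\times\Phi$. Let the columns of $O_1$ and $O_2$ be orthonormal bases of $h^\perp$ and of the direction space $\mathcal U$ of $\Phi$, respectively. The column of $Y'-G_qX'$ belonging to $t$ is $-h/t$. Hence the absolute value of the determinant is

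$$\Upsilon:=\frac{\|h\|}{t}\,|\det(O_1^\top JO_2)|.$$

Lemma 2(a), applied to the Gaussian matrix $O_1^\top G$, gives

$$\mathbb E\det(O_1^\top JO_2)^2\le\int_0^\infty e^{-s}\det(\Sigma_s|_{\mathcal U})\,ds.$$

The unit vector $v:=(b+h)/\|b+h\|$ lies in $\mathcal U$, and for $t\ge t_0$,

$$\|v-\hat h\|\le\frac{2\|b\|}{\|h\|}\le\frac{8\sqrt m\,\kappa\rho}{f\,\|\zeta\|}.$$

So (8) holds for $v$ with an additional factor $9\sqrt m$. Using (7) and $\|h\|/t\le4\sqrt m\,\tau\|\zeta\|$, we obtain

$$(\mathbb E\Upsilon^2)^{1/2}\le36\,m\,\tau\,\frac{\kappa\rho}{f}\,(1+\|\zeta\|)^2\,W.$$

Consequently, the expected number of points $(t,h)\in\mathcal Z$ with $t\ge t_0$ and $h\in\partial C_I$ is at most

$$36\,m\kappa\int_{t_0}^T\int_{\partial C_I}\gamma_\tau(h)\,\tau\,\frac\rho f\,(1+\|\zeta\|)^2\,W\,\theta\;d\mathcal H^{m-1}(h)\,dt\tag{18}$$

with $\theta=1$. If we count only those with $\Delta_I(t)\le0$, the Cauchy–Schwarz inequality and Lemma 5(b) allow us to take $\theta=Ce^{-cm}+1_{\mathcal G_1^c}$.

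*Step 3: From boundary integrals to volume integrals.* Let $B_I$ have the columns $-He_i/\|H\|$ for $i\in I$ and $e_i$ for $i\notin I$. Then $C_I=-b+B_I\mathbb R^m_+$, $\|B_I\|\le\sqrt2$ and $\|B_I^{-1}\|\le3\nu$. Let $z_I$ be the unit vector in the direction $B_I(1,\dots,1)^\top$. Its inner product with every inner unit normal of $C_I$ is at least $1/(3\nu\sqrt{2m})$. Thus the map

$$(h,r)\mapsto h':=h+rz_I$$

from $\partial C_I\times(0,\infty)$ into $C_I$ is injective, and its Jacobian is at least this number.

For $0<r\le r(h):=\tau/(m(1+\|\zeta\|)^2)$ we have

$$\Big|\frac{\tau(h')}{\tau(h)}-1\Big|\le\frac1m,\qquad\|\zeta(h')-\zeta(h)\|\le\frac{2}{m(1+\|\zeta(h)\|)}.$$

Hence $\gamma_\tau$, $f$ and $1+\|\zeta\|$ change by bounded factors between $h$ and $h'$, while $W$ does not change. Moreover $h\notin\mathcal G_1$ implies $h'\notin\mathcal G_2$.

Now average the integrand of (18) over $r\in(0,r(h)]$, change variables to $h'$, and sum over $I$. For each $t$, the sum of the inner integrals is at most $C\nu m^{3/2}\,\mathcal I(1)$ in the first count. In the second count it is at most

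$$C\nu m^{3/2}\big(e^{-cm}\,\mathcal I(1)+\mathcal I(1_{\mathcal G_2^c})\big).$$

We have $\mathcal I(1)\le Cm^6$ by Lemma 4(b), and $T\le C/\sqrt m$. Strict complementarity fails exactly on the boundaries of the cells, so the last assertion of the theorem follows. By Lemma 5(a), outside an event of probability $C\kappa\nu e^{-cm}$,

$$(t,h)\in\mathcal Z,\quad t\ge t_0,\quad h\in\partial C_I\quad\Longrightarrow\quad\Delta_I(t)>0.\tag{19}$$

*Step 4: Positivity and uniqueness.* Assume the conclusions of Step 1 and (19). We claim that $\Delta_I(t)>0$ whenever $(t,h)\in\mathcal Z$ and $h\in C_I$.

Otherwise, compactness gives a counterexample with minimal $t$. It has $t>t_0$, and $h$ lies in the interior of $C_I$. If $\Delta_I(t)=0$, the affine equation $h=tGS_I(b+h)$ has a line of solutions through $h$. This line meets $\partial C_I$, contradicting (19). If $\Delta_I(t)<0$, the solution continues inside $C_I$ to smaller $t$, contradicting minimality. This proves the claim.

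So $\Theta_t$ has at most one zero in each cell. All pieces meeting at a zero preserve orientation, and hence each zero has local degree at least 1. Since $\mathcal Z$ is compact, the total degree is that of $\Theta_0=\mathrm{Id}$. There is thus exactly one zero for each $t$. Compactness of $\mathcal Z$ also gives continuity, which proves (a).

*Step 5: Nonsingularity.* By [7, Section 3], each element of $\partial_{(x,\lambda)}\Psi$ at a KKT point has the form

$$\begin{pmatrix}Q&E^\top\\-\operatorname{diag}(a)(E-tG)&\operatorname{diag}(a')\end{pmatrix},\qquad a_i,a_i'\le0,\quad a_i+a_i'<0,$$

where $a_i=0$ if $s_i>0$, and $a_i'=0$ if $\lambda_i>0$. Its determinant equals

$$\det Q\,\sum_I\Big(\prod_{i\in I}a_i\prod_{i\notin I}a_i'\Big)\det M(t)_{II}.$$

The coefficients in parentheses sum to $\prod_i(a_i+a_i')\ne0$, and the nonzero ones have the same sign. A nonzero coefficient requires $h\in C_I$, and then $\det M(t)_{II}>0$ by Step 4 and (17). This proves (b). □

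On the event of Step 1, the map $h\mapsto t_0GS(h)$ is a contraction, which provides a starting point. From there on, the active set can change only where strict complementarity fails. Theorem 4 thus bounds the expected number of pivots of a path-following method by a polynomial in $m$, $\kappa$ and $\nu$. We have not optimized the exponent.

*Proof of Theorem 1* After scaling $E$, $b$ and $t$, we may assume that the smallest singular value of $E$ is 1. Then $\|E\|^2\le\nu$ and $\|S_I\|\le1$, so we can take $L=1$. By duality,

$$p(v)=\min\{\|y\|\mid Ey\le v\}=\max\{-\langle\lambda,v\rangle\mid\lambda\ge0,\ \|E^\top\lambda\|\le1\}.$$

Hence the two definitions of $\omega$ agree. Since $Ey\le v$ implies $\|y\|\ge\|v_-\|/\sqrt\nu$, we have $\kappa\le\sqrt\nu\,\|b\|/\|b_-\|$ and $\mathbb E\,p(Z)^2\ge m/(2\nu)$.

It remains to verify (11). Write $S_\infty(Z)=-E^\top\lambda$ with the multiplier $\lambda\ge0$. Then $p(Z)^2=-\langle\lambda,Z\rangle$ and $\|\lambda\|\le p(Z)\le\|Z\|$. For every $R>0$, it follows that

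$$\frac m{2\nu}\le\mathbb E\sum_i\lambda_i|Z_i|\le R\sum_i\mathbb E\lambda_i+m\big(\mathbb E[Z_1^2\,1_{|Z_1|>R}]\big)^{1/2}.$$

Choose $R=R(\nu)\ge1$ so that the last term is at most $m/(4\nu)$. Then

$$\|\mathbb ES_\infty(Z)\|\ge\|\mathbb E\lambda\|\ge\frac{\sqrt m}{4R\nu},$$

so (11) holds with $\delta=1/(4R\nu)$.

For $T=(1-\varepsilon)/\omega$ we now have $1/T\ge\omega+\varepsilon\delta\sqrt m$, and Theorem 4 gives (a). Theorem 3, with $\min\{\varepsilon,\varepsilon_0\}$ in place of $\varepsilon$, gives (b). □

## 6 Conclusion

For QVIs with the identity operator, jointly convex constraints and Gaussian coupling, we located the coupling strength at which unique solvability is lost. Under Assumption 1 and the nondegeneracy condition (11), it is the reciprocal of a Gaussian width of the constraints. For well-conditioned linear constraints, the nonsingularity hypothesis of [7] holds with high probability along the path up to any fixed fraction of this value. In this model it therefore reaches as far as any criterion for uniqueness along the path can, well beyond the contraction and norm conditions. The feasible sets here are in general unbounded, and Lemma 6 takes the place of the boundedness assumption in [7].

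Several questions remain open. Theorem 3 covers only parameters slightly above the threshold, and it does not decide between no solution and several. For a general operator, $1/(L\sqrt m)$ is the best uniform bound but need not be the threshold of a given problem. Finally, the coupling matrix of a generalized Nash equilibrium problem has zero diagonal blocks, which our model does not include.
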